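# On Linear Stochastic Approximation Beyond Stability: Exact Minimax Exponents and Optimal Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a linear system $\bar A\theta=\bar b$ can be solved from residuals corrupted by multiplicative noise. To a class of matrices and a noise level we attach a number $R$, the value of a linear program over subharmonic functions. The matrices need not be Hurwitz, normal or diagonalizable. We prove that, in unrestricted dimension, no algorithm with $T$ residual evaluations can guarantee an error reduction factor below $e^{-RT}$. This holds for every $T$, and it allows adaptivity, randomization and reuse of samples. When the spectral set of the class is connected, we prove that $R$ is the exact minimax exponent. It is approached by multi-step momentum methods with constant coefficients, and averaging then yields the Polyak–Ruppert covariance. For normal matrices with eigenvalues in the sector $|\arg z|\le\varphi$, the cost of noise has a phase transition at $\varphi=3\pi/4$, well past the stability boundary $\pi/2$. We also find classes on which plain constant step size stochastic approximation is exactly minimax at every sample size.

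## 1 Introduction

Stochastic approximation (SA) solves an equation from noisy evaluations of its residual. The linear case $\bar A\theta=\bar b$ includes least squares, temporal difference learning and quadratic games. The error of such a procedure has two parts. The statistical part is well understood, since Polyak–Ruppert averaging attains the optimal asymptotic covariance [14, 16]. The transient part decides how many samples are spent before that regime begins. It depends on the spectrum of $\bar A$ and on the noise in $\bar A$, whose effect is proportional to the current error.

Most of the theory assumes that $\bar A$ is Hurwitz, with all eigenvalues in the open right half-plane. Mou, Li, Wainwright, Bartlett and Jordan [13] asked whether SA must slow down when this stability margin disappears. They showed that averaging retains an $O(1/T)$ mean-squared error in the *critical case*, where $\bar A$ is diagonalizable and may have imaginary eigenvalues. They also observed that the initial error enters their bound suboptimally. This leads to a basic question. Given what is known about $\bar A$ and the size of the noise, what is the fastest rate at which any procedure can forget its initial error?

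We answer this question in three steps. First, we prove a lower bound $e^{-RT}$, with no loss in the prefactor or the exponent, for all algorithms that access the data through residuals. Second, we show that stationary momentum methods approach the exponent $R$ whenever the spectral set is connected. For normal matrices we add a finite-sample bound with universal constants. Third, we evaluate $R$ in examples. For normal matrices of norm at most one and condition number $\kappa$, with noise level $\sigma$, noise costs of order $\sigma^2\kappa^2$ samples in the positive definite case. The cost has the same order in the critical case, and in every sector of half-angle below $3\pi/4$. From that angle onward it is larger.

**Technical overview.** In high dimension, the run of any algorithm is described by a nilpotent matrix and a residual polynomial $P$. We feed the output of the run back into its input. This rank-one perturbation has the reciprocals of the roots of $P=\tau$ as its eigenvalues. Schur's inequality then bounds a sum of resolvent norms over these roots by the noise that the algorithm has amplified. As a result, a truncation of $\log|P|$ is feasible for the linear program.

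For the upper bound, we must turn a feasible subharmonic function into an algorithm. The Lagrange dual of the program is an obstacle problem with a logarithmically subharmonic weight. A theorem of Hedenmalm and Shimorin on Hele-Shaw flow shows that its solution is a Jordan domain. The Riemann map of that domain supplies the momentum coefficients.

### 1.1 Related work

Without noise, the optimal rate of a polynomial iteration is given by the Green function of the complement of the spectral set [5]. Lower bounds for randomized matrix-vector algorithms were developed in [2, 3, 17], and we adapt their random rotation argument. Amplification by iterative refinement also appears in [3]. Chen, Epperly, Mahoney, Meyer and Urschel [1] recently found the noiseless complexity of normal systems with spectrum in a sector, up to constants. The noise-free term in our Corollary 1 is their rate.

With noise, finite-sample upper bounds for Hurwitz systems appear in [4, 10, 13], and for bilinear games in [11]. Li, Lan and Pananjady [12] prove separate lower bounds for the deterministic and statistical errors in policy evaluation. Jain et al. [9] accelerate least squares by using the structure of its noise.

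The closest work to our upper bound is that of Yarotsky [19]. He describes stationary stochastic gradient methods with memory by contours and Riemann maps, and expresses their noise gain as a boundary integral of the resolvent. He uses this to accelerate problems with power-law spectra. We use the same description, and our Lemma 4 is a mean-square small-gain argument of a kind familiar in control [6]. Conformal maps also connect noiseless momentum methods to gain margins [18]. To our knowledge, the linear program, the matching lower bound and the optimality of stationary methods under noise are new.

## 2 Background and problem formulation

### 2.1 Linear stochastic approximation

An *instance* consists of a dimension $d$ and i.i.d. pairs $(A_t,b_t)\in\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(\bar A,\bar b)$. The target is $\theta^*=\bar A^{-1}\bar b$. We write
$$\Xi_t=A_t-\bar A,\qquad \varepsilon_t=A_t\theta^*-b_t,\qquad \Sigma^*=\operatorname{cov}(\varepsilon_t).$$
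The two noise terms may be correlated. We fix $\sigma,D>0$ and $v\ge0$, and take the origin as the initial point.

**Assumption 1.** We have $\|\theta^*\|\le D$, $\operatorname{tr}\Sigma^*\le v^2$, and $\mathbb E\|\Xi_tx\|^2\le\sigma^2\|x\|^2$ for all $x\in\mathbb R^d$.

**Assumption 2.** The matrix $\bar A$ belongs to a known nonempty class $\mathcal A$ of real invertible matrices. The class is bounded in operator norm, and closed under direct sums and orthogonal similarity.

An *algorithm with $T$ queries* adaptively chooses $T$ pairs $(i,\theta)$, receives $A_i\theta-b_i$ for each, and returns an estimate $\hat\theta$. It may be randomized, revisit samples and use unlimited memory. This covers step size schedules, averaging, momentum, extragradient and variance reduction. Let
$$\mathfrak M_T=\inf_{\text{algorithms}}\ \sup_{\text{instances with }v=0}\ \mathbb E\|\hat\theta-\theta^*\|^2,$$
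where the supremum runs over all dimensions. Setting $v=0$ isolates the transient error.

Our upper bounds use *momentum methods*. Given a real polynomial $\chi(\zeta)=\sum_{j=0}^m\chi_j\zeta^j$ with $\chi_0\neq0$, set $\theta_t=0$ for $t\le0$ and
$$\sum_{j=0}^m\chi_j(\theta_{t+1-j}-\theta_{t-j})=-(A_{t+1}\theta_t-b_{t+1}),\qquad t\ge 0.\tag{1}$$
The case $m=0$ is plain linear SA with step size $1/\chi_0$. The case $m=1$ is the heavy ball method.

### 2.2 Some motivating examples

The *spectral set* of $\mathcal A$ is
$$K=\Big\{z\in\mathbb C:\ \inf_{A\in\mathcal A}s_{\min}(z-A)=0\Big\},$$
where $s_{\min}$ is the smallest singular value. It is compact, symmetric about the real axis, and contains all eigenvalues of members of $\mathcal A$.

**Example 1 (Normal matrices).** For a compact symmetric set $K\not\ni0$, let $\mathcal N(K)$ be the class of real normal matrices with spectrum in $K$. Its spectral set is $K$. We will study the sectors
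$$K_{\varphi,\kappa}=\{re^{i\vartheta}:\ 1/\kappa\le r\le1,\ |\vartheta|\le\varphi\}.$$

**Example 2 (The critical case).** The matrices with spectrum in $K_{\pi/2,\kappa}$ and a fixed bound on the eigenvector condition number form a class of the type considered in [13]. Convex-concave games lead to the class defined by $A+A^\top\succeq0$, $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Both classes have the connected spectral set $K_{\pi/2,\kappa}$.

**Example 3 (Discounted fixed points).** For $\gamma\in(0,1)$, the class $\{I-\gamma P:\|P\|\le1\}$ has the disk $|z-1|\le\gamma$ as its spectral set.

## 3 Main results and their consequences

Let $\mathcal U$ be the set of nonnegative subharmonic functions on $\mathbb C$ with $u(w)\le\log|w|+O(1)$ as $|w|\to\infty$. For $A\in\mathcal A$ and a real matrix $S$ with $\|S\|_F=1$, define
$$J_{A,S}(u)=\frac{2\sigma^2}{\pi}\int_{\mathbb C}u(w)\,\|(w-A)^{-2}S\|_F^2\,d^2w,$$
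where $d^2w$ is area measure. Call $u\in\mathcal U$ *feasible* if $J_{A,S}(u)\le1$ for all such pairs. It is enough to check unit vectors $S$. Our exponent is
$$R=R(\mathcal A,\sigma):=\sup\{u(0):\ u\text{ is feasible}\}.\tag{2}$$

The growth condition reflects that one query raises a polynomial degree by one. The integral constraints measure the amplification of noise. For $\mathcal N(K)$, the function $u$ is feasible whenever
$$\frac{2\sigma^2}{\pi}\int_{\mathbb C}\frac{u(w)}{|w-z|^4}\,d^2w\le1\quad\text{for all }z\in K.\tag{3}$$
Conversely, feasibility implies this inequality at every real $z\in K$.

### 3.1 A lower bound for all algorithms

**Theorem 1.** *For every $T\ge1$, every algorithm with $T$ queries and every $0<\gamma<e^{-RT}$,*
$$\inf_{\text{instances with }v=0}\ \mathbb P\big(\|\hat\theta-\theta^*\|\le\gamma D\big)=0.$$
*In particular, $\mathfrak M_T\ge e^{-2RT}D^2$.*

The factor $e^{-RT}$ therefore cannot be beaten even with a small fixed probability of success. If $0$ is not in the unbounded component of $\mathbb C\setminus K$, then $R=0$ by Lemma 1 below, and no progress is possible uniformly in the dimension.

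### 3.2 Momentum attains the lower bound

**Theorem 2.** *Suppose that $K$ is connected, and let $0<R'<R$. There are a polynomial $\chi$ and a constant $C$, depending only on $(\mathcal A,\sigma,R')$, such that the following hold for every instance.*

*(a) The iterates (1) satisfy $\mathbb E\|\theta_T-\theta^*\|^2\le C(e^{-2R'T}D^2+v^2)$ for all $T$.*

*(b) Restart (1) at $\theta_T$ with mini-batches of size $B$, and let $\bar\theta$ be the average of the first $B^2$ iterates. With $n=B^3$ denoting the additional sample budget,*
$$\big(\mathbb E\|\bar\theta-\theta^*\|^2\big)^{1/2}\le\Big(\frac{\operatorname{tr}(\bar A^{-1}\Sigma^*\bar A^{-\top})}{n}\Big)^{1/2}+\frac{C(e^{-R'T}D+v)}{n^{2/3}}.$$
*Moreover, $\sqrt n(\bar\theta-\theta^*)\to N(0,\bar A^{-1}\Sigma^*\bar A^{-\top})$ in law as $B\to\infty$.*

Together, the two theorems show that for every class with a connected spectral set,
$$\lim_{T\to\infty}\ -\frac1{2T}\log\mathfrak M_T=R(\mathcal A,\sigma).$$
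Adaptivity, time-varying coefficients and variance reduction cannot improve on the exponent of the stationary methods (1).

### 3.3 Non-asymptotic bounds with universal constants

For normal matrices, we can make the prefactor universal at the price of a constant factor in the exponent.

**Theorem 3.** *Let $\mathcal A=\mathcal N(K)$ with $K$ connected, and let $\mu=\operatorname{dist}(0,K)$. For every $T\ge1$ there is an algorithm with $T$ queries such that, for every instance,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le Ce^{-c\min(R,1)T}D^2+\frac{Cv^2}{\mu^2T}.$$
*The constants $c,C>0$ are universal.*

The algorithm is a weighted version of (1) followed by a weighted average. The second term has the order of the worst-case Polyak–Ruppert variance over the class.

## 4 Applications

### 4.1 Beyond the critical case

**Corollary 1.** *Let $\mathcal A=\mathcal N(K_{\varphi,\kappa})$ with $0\le\varphi<\pi$ and $\kappa\ge2$, and put $a=\frac{\pi}{2(\pi-\varphi)}$. Up to factors depending only on $\varphi$,*
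$$\frac1R\asymp\begin{cases}\kappa^a+\sigma^2\kappa^2,&\varphi<3\pi/4,\\ \kappa^2+\sigma^2\kappa^2\log\kappa,&\varphi=3\pi/4,\\ \kappa^a+\sigma^2\kappa^a,&\varphi>3\pi/4.\end{cases}$$

See Appendix B for the proof. By Theorems 1 and 3, when $v=0$ and $\epsilon\le1/2$, the number of queries needed for root-mean-square error $\epsilon D$ is of order $R^{-1}\log(1/\epsilon)$.

At $\varphi=\pi/2$, Theorem 4 of [13] guarantees that the initial error is halved after order $(1+\sigma^2)\kappa^2$ samples. The optimal order is $\kappa+\sigma^2\kappa^2$. The noise term keeps this order in a range of unstable sectors, on which plain linear SA diverges for every constant step size.

### 4.2 When momentum cannot help

**Corollary 2.** *Let $\mu>0$ and $\eta=\mu/(\mu^2+\sigma^2)$. Suppose that $\mathcal A$ contains the $1\times1$ matrix $\mu$, and that $\|I-\eta A\|\le1-\eta\mu$ for all $A\in\mathcal A$. Then for every $T$,*
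$$\mathfrak M_T=\Big(\frac{\sigma^2}{\sigma^2+\mu^2}\Big)^TD^2,$$
*and plain linear SA with step size $\eta$ attains this value.*

See Appendix C for the proof. The hypothesis holds for symmetric matrices with spectrum in $[\mu,\beta]$ once $2\sigma^2\ge\mu(\beta-\mu)$. It holds in Example 3, with $\mu=1-\gamma$, once $\sigma^2\ge\gamma(1-\gamma)$. Above these noise levels, any acceleration must rely on more than Assumption 1, as it does in [9].

## 5 Proofs

**Notation.** We write $\mathbb D$ for the unit disk and $\nu_u=\Delta u/2\pi$ for the Riesz measure of $u$. The set $\hat K$ is the union of $K$ and the bounded components of its complement. For a domain $\Omega\ni\infty$ of the Riemann sphere, $g_\Omega$ is the Green function with pole at $\infty$, extended by zero. A sequence $(x_t)_{t\ge0}$ has generating function $x(\zeta)=\sum_t x_t\zeta^t$.

### 5.1 Preliminaries

We use standard potential theory [15]. For $u\in\mathcal U$, the measure $\nu_u$ has mass at most one, and $u(w)\le\max_{\overline{\mathbb D}}u+\log^+|w|$. A sequence in $\mathcal U$ that is bounded on $\overline{\mathbb D}$ has a subsequence converging in $L^1_{\rm loc}$ to a member of $\mathcal U$. In this topology, $u\mapsto u(0)$ is upper semicontinuous. Integrals against nonnegative weights are lower semicontinuous by Fatou's lemma.

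For holomorphic vector-valued $f$, we have $\Delta\|f\|^2=4\|f'\|^2$. If $u\in\mathcal U$ vanishes near the spectrum of $A$, integration by parts therefore gives
$$J_{A,S}(u)=\sigma^2\int\|(w-A)^{-1}S\|_F^2\,d\nu_u(w).\tag{4}$$
A cutoff at radius $r$ contributes an error $O(r^{-2}\log r)$, which vanishes in the limit.

**Lemma 1.** *Every feasible $u$ vanishes on $\hat K$. For $\delta>0$, the function $(u-\delta)_+$ is feasible and vanishes near $\hat K$.*

The proof is in Appendix A.1.

### 5.2 Proof of Theorem 1

We first replace all the constraints by a single one.

**Lemma 2.** *We have $R<\infty$. For each $R_1>R$ there are $A\in\mathcal A$ and an invertible square matrix $S$, with $\|S\|_F=1$, such that every $u\in\mathcal U$ with $J_{A,S}(u)\le1$ has $u(0)<R_1$.*

The proof is in Appendix A.2. Fix such a pair, of size $k\times k$, and fix $\delta\in(0,1)$. For a matrix $F(w)$ of rational functions with no poles on the spectrum of $A$, put
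$$[\![F]\!]^2=\sum_{i,j}\|F_{ij}(A)S\|_F^2.$$
This seminorm is unchanged when $F$ is multiplied on either side by a constant unitary matrix.

#### 5.2.1 Closing the loop

Let $L$ be a strictly lower triangular $n\times n$ matrix and let $\mathbf c,\ell\in\mathbb R^n$. Define the following polynomials in $w$:
$$p=(I-wL)^{-1}\mathbf c,\quad M=(I-wL)^{-1}L,\quad r^\top=\ell^\top(I-wL)^{-1},\quad P=1+w\,\ell^\top p.$$

**Lemma 3.** *Suppose that $n_1\ge\max(n,1)$ and $\mathcal E>0$ satisfy*
$$[\![p]\!]^2+\sigma^2[\![M]\!]^2\le n_1,\qquad[\![P]\!]^2+\sigma^2[\![r]\!]^2\le\mathcal E^2.$$
*Then $\mathcal E\ge\frac{\delta}{2\|S^{-1}\|}\exp\big(-(1+\delta)^2n_1R_1\big)$.*

*Proof.* Put $\rho=2\|S^{-1}\|\mathcal E/\delta$, so that $\|P(A)\|\le\|S^{-1}\|\mathcal E\le\rho/2$. For $|\tau|=\rho$ with $\tau\ne1$, let
$$L_\tau=L+\frac{\mathbf c\,\ell^\top}{\tau-1},\qquad M_\tau=(I-wL_\tau)^{-1}L_\tau.$$
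Since $\det(I-wL)=1$, we have
$$\det(I-wL_\tau)=\frac{\tau-P}{\tau-1},\qquad(I-wL_\tau)\,p=\frac{\tau-P}{\tau-1}\,\mathbf c.\tag{5}$$
The resolvent identity and the second equation give
$$M_\tau-M=(I-wL_\tau)^{-1}(L_\tau-L)(I-wL)^{-1}=\frac{p\,r^\top}{\tau-P}.$$
Now $\|p_i(A)\|\le\|S^{-1}\|\,\|p_i(A)S\|_F$ and $\|(\tau-P(A))^{-1}\|\le2/\rho$. Hence
$$\sigma[\![M_\tau]\!]\le\sigma[\![M]\!]+\frac{2\|S^{-1}\|}{\rho}[\![p]\!]\,\sigma[\![r]\!]\le(1+\delta)\sqrt{n_1}.$$

Bring $L_\tau$ to triangular form by a unitary matrix. Then $M_\tau$ becomes triangular, with diagonal entries $\lambda/(1-w\lambda)$ indexed by the eigenvalues $\lambda$ of $L_\tau$. By (5), the nonzero eigenvalues are the reciprocals of the roots of $P=\tau$, with multiplicity. Keeping only the diagonal yields
$$\sigma^2\sum_{w:\,P(w)=\tau}\|(w-A)^{-1}S\|_F^2\le(1+\delta)^2n_1.\tag{6}$$

Set
$$u=\frac{\log^+(|P|/\rho)}{(1+\delta)^2n_1}.$$
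This function lies in $\mathcal U$ because $\deg P\le n$. It vanishes near the spectrum of $A$, where $|P|\le\rho/2$. By Jensen's formula, $\log^+(|P|/\rho)$ is the mean of $\log(|P-\tau|/\rho)$ over $|\tau|=\rho$. Its Riesz measure is therefore the mean of the counting measures in (6). By (4), $J_{A,S}(u)\le1$, and so $u(0)<R_1$. Since $P(0)=1$, this gives $\log(1/\rho)<(1+\delta)^2n_1R_1$, which proves the claim. ∎

#### 5.2.2 The hard instance

Take $d=kN$, and identify $\mathbb R^d$ with $\mathbb R^{k\times N}$. Let $W_1,W_2,\dots$ be independent operators on this space with i.i.d. standard Gaussian entries. Let $Z_0$ be an independent standard Gaussian $k\times N$ matrix. Define
$$A_iX=AX+\sigma N^{-1/2}S\,W_i(X),\qquad\theta^*=-N^{-1/2}SZ_0,\qquad b_i=A_i\theta^*.$$
The mean operator is a direct sum of $N$ copies of $A$. Also $\mathbb E\|\Xi_iX\|^2=\sigma^2\|X\|^2$, $v=0$, and $\|\theta^*\|\to1$ in probability as $N\to\infty$.

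The algorithm receives this instance after an independent Haar rotation. We condition on its random seed and express all vectors in the unrotated coordinates. Call its queries $\theta_1,\dots,\theta_T$, and treat its output as $\theta_{T+1}$.

*New directions are Gaussian.* Let $V_t$ be the span of the first $t$ queries and answers. Condition on the unrotated instance and on the transcript so far in both coordinate systems. The rotation is then uniform among orthogonal maps with the known action on $V_t$. So the component of $\theta_{t+1}$ orthogonal to $V_t$, if nonzero, has a uniform direction in $V_t^\perp$.

On an enlarged probability space, this component is a multiple of the projection onto $V_t^\perp$ of a standard Gaussian matrix $Z'_{t+1}$ that is independent of the instance and the past. To construct $Z'_{t+1}$, give the direction an independent chi-distributed length and add an independent Gaussian in $V_t$. If the component is zero, draw $Z'_{t+1}$ independently. By induction, $\theta_t$ is a linear combination of the earlier answers and of $Z'_1,\dots,Z'_t$.

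*New noise is Gaussian.* Suppose that query $t$ uses sample $i$. Take the component of $\theta_t-\theta^*$ orthogonal to the errors at all earlier queries to sample $i$. If it is zero, the answer is a combination of earlier answers, and we discard the query. Otherwise normalize it to a unit vector $x_t$, and put $y_t=A_ix_t$. At each time, the vectors $y_s$ have the same span as the answers.

The past has revealed $W_i$ only on directions orthogonal to $x_t$. Hence $Z_t=W_i(x_t)$ is standard Gaussian given $Z_0$, the past transcript and $Z'_1,\dots,Z'_t$. For a discarded query, draw $Z_t$ independently. The $2T+2$ matrices $Z_t,Z'_t$ are then independent standard Gaussians.

*The algebraic form of the run.* Relabel the $n\le T$ retained queries. There are real coefficients, depending on the entire run, such that
$$x_t=\mathbf c_tN^{-1/2}SZ_0+\sum_{s<t}L_{ts}y_s+\cdots,\qquad y_t=Ax_t+\sigma N^{-1/2}SZ_t,$$
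$$\hat\theta-\theta^*=N^{-1/2}SZ_0+\sum_t\ell_ty_t+\cdots.$$
Here and below, the dots stand for sums $\sum_jB_jZ'_j$ with real $k\times k$ matrices $B_j$. Solving this triangular system gives
$$\sqrt N\,x_t=p_t(A)SZ_0+\sigma\sum_sM_{ts}(A)SZ_s+\cdots,$$
$$\sqrt N(\hat\theta-\theta^*)=P(A)SZ_0+\sigma\sum_sr_s(A)SZ_s+\cdots.$$

Stack all the Gaussian matrices into a $(2T+2)k\times N$ matrix $\mathbf Z$. With probability tending to one, $\mathbf Z\mathbf Z^\top\succeq(1-\delta)NI$. On this event, $\|B\mathbf Z\|_F^2\ge(1-\delta)N\|B\|_F^2$ for *all* matrices $B$, so the dependence of the coefficients on the run is harmless.

Since $\|x_t\|=1$, Lemma 3 applies with $n_1=T/(1-\delta)$ and any $\mathcal E>\|\hat\theta-\theta^*\|/\sqrt{1-\delta}$. Put $R_2=(1+\delta)^2R_1/(1-\delta)$. We conclude that, for a constant $c_0>0$ independent of $T$ and of the algorithm,
$$\mathbb P\big(\|\hat\theta-\theta^*\|\ge c_0e^{-R_2T}\big)\to1\quad\text{as }N\to\infty.\tag{7}$$

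#### 5.2.3 Removing the prefactor

By scaling, take $D=2$. Suppose that an algorithm with $T$ queries has error at most $\gamma D$ with probability at least $p_0>0$, on every instance with $v=0$.

Run it $j$ times on fresh samples. Before each new run, recenter at the current estimate and rescale by $\gamma$. Since the answers are $A_i(\theta-\theta^*)$, a successful run leaves another valid instance. The combined algorithm makes $jT$ queries and has error at most $\gamma^jD$ with probability at least $p_0^j$.

The hard instance has $\|\theta^*\|\le2$ with probability tending to one. Thus (7) forces $\gamma^jD\ge c_0e^{-jR_2T}$ for every $j$, and so $\gamma\ge e^{-R_2T}$. Letting $\delta\downarrow0$ and $R_1\downarrow R$ proves the theorem. ∎

### 5.3 Proof of Theorem 2

The *symbol* of method (1) is $\psi(\zeta)=(1-1/\zeta)\chi(\zeta)$. It satisfies $\psi(0)=\infty$ and $\psi(1)=0$.

**Proposition 1.** *Let $K$ be connected and $0<R'<R$. There are $\varrho>e^{R'}$, $q<1$ and a real polynomial $\chi$ with $\chi_0\ne0$ such that $\psi$ is injective and omits $K$ on $\{|\zeta|\le\varrho\}$, and*
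$$\frac{\sigma^2}{2\pi}\int_0^{2\pi}\big\|(\psi(\varrho e^{i\vartheta})-A)^{-1}x\big\|^2d\vartheta\le q\|x\|^2\tag{8}$$
*for all $A\in\mathcal A$ and all real vectors $x$.*

We prove this in Section 5.4. For later use, we analyze a version of (1) with deterministic weights $\alpha_t\in(0,1]$:
$$\sum_j\chi_j(\alpha_{t+1-j}\theta_{t+1-j}-\alpha_{t-j}\theta_{t-j})=-\alpha_t(A_{t+1}\theta_t-b_{t+1}).\tag{9}$$
Put $x_t=\alpha_t(\theta_t-\theta^*)$ and $\xi_t=\Xi_{t+1}x_t+\alpha_t\varepsilon_{t+1}$. In generating functions, (9) reads $\psi\,(x+\alpha\theta^*)=\bar Ax+\xi$. The function $G=(\psi-\bar A)^{-1}$ is holomorphic on $|\zeta|\le\varrho$, with $G(0)=0$. Therefore
$$x_t=h_t+\sum_{s<t}G_{t-s}(\Xi_{s+1}x_s+\alpha_s\varepsilon_{s+1}),\qquad h=-\alpha\psi G\theta^*.\tag{10}$$
Write $x=x^{\rm b}+x^{\rm v}$, where $x^{\rm b}$ solves (10) with $\varepsilon=0$ and $x^{\rm v}$ solves it with $h=0$.

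**Lemma 4.** *If (8) holds with $\varrho\ge1$ and $q<1$, then*
$$\sum_t\varrho^{2t}\,\mathbb E\|x_t^{\rm b}\|^2\le\frac1{1-q}\sum_t\varrho^{2t}\|h_t\|^2,\qquad\sup_t\mathbb E\|x_t^{\rm v}\|^2\le\frac{q\,v^2}{(1-q)\sigma^2}.$$

The proof is in Appendix A.3.

For part (a), take $\alpha_t=1$. Then $h=-(I+\bar AG)\theta^*/(1-\zeta)$, which is holomorphic at $\zeta=1$ because $G(1)=-\bar A^{-1}$. Parseval's identity and (8) give
$$\sum_t\varrho^{2t}\|h_t\|^2\le\frac{(1+\|\bar A\|/\sigma)^2D^2}{(\varrho-1)^2}.$$
Lemma 4 now proves (a).

For part (b), condition on $\theta_T$ and put $D_1=\|\theta_T-\theta^*\|$. Let $x_t$ be the errors of the restarted method, with $x_t=x_0$ for $t<0$. Let $\tilde\Xi_t,\tilde\varepsilon_t$ be the batch means. Part (a) gives $\mathbb E\|x_t\|^2\le C(e^{-2R't}D_1^2+v^2/B)$. Summing the recursion, as in [13, 14], yields
$$-B^2\bar A(\bar\theta-\theta^*)=\sum_{t<B^2}\tilde\varepsilon_{t+1}+\sum_{t<B^2}\tilde\Xi_{t+1}x_t+\sum_j\chi_j(x_{B^2-j}-x_0).$$
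The second sum is a martingale with second moment at most $(\sigma^2/B)\,C(D_1^2+Bv^2)$. The third has second moment at most $C(D_1^2+v^2)$.

Since $R>0$, Lemma 1 gives $0\notin K$, so $\|\bar A^{-1}\|$ is bounded over the class. Hence $\bar\theta-\theta^*$ equals the mean of $n$ independent copies of $-\bar A^{-1}\varepsilon_1$, up to a remainder of $L^2$ norm at most $C(D_1+v)/B^2$. Bounding $\mathbb ED_1^2$ by part (a) proves the inequality. The limit law follows from the central limit theorem. ∎

### 5.4 Proof of Proposition 1

We use the following result of Hedenmalm and Shimorin [8]. See also [7, Theorems 4.2 and 4.3, Corollary 5.5].

**Hele-Shaw theorem.** *Let $\omega>0$ be real-analytic on $\mathbb D$, with $\log\omega$ subharmonic and the metric $\omega|d\zeta|^2$ complete. Then the obstacle problem*
$$V\ge0,\qquad\Delta V=2\pi(\omega\mathbf 1_{\mathcal B}-\delta_0),\qquad\mathcal B=\{V>0\}$$
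*has a unique compactly supported solution. The set $\mathcal B\Subset\mathbb D$ is a simply connected domain containing $0$, bounded by a real-analytic Jordan curve.*

Integration by parts shows that every subharmonic $f$ on $\mathbb D$ with $f(0)>-\infty$ satisfies
$$\int_{\mathcal B}f\omega\,d^2\zeta-f(0)=\int V\,d\nu_f.\tag{11}$$

**Step 1: Localization.** By Lemma 1 and scaling, there are $\delta>0$ and $u_1\in\mathcal U$, vanishing near $\hat K$, with $u_1(0)>R'$ and all $J_{A,S}(u_1)\le1-3\delta$.

Since $K$ is connected, the complement of $\hat K$ in the sphere is simply connected. It is symmetric and contains $0$ and $\infty$. Uniformize it by the disk, or by the plane if $K$ is a point, and restrict to a sufficiently large concentric disk. This gives a conformal map $\Phi:\mathbb D\to\mathcal D$ with $\Phi(0)=0$ that commutes with conjugation. The domain $\mathcal D$ contains $\infty$ and the support of $u_1$, and its closure misses $K$. Put $\zeta_\infty=\Phi^{-1}(\infty)\neq0$.

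The set $\mathcal V=\{u\in\mathcal U:u\le g_{\mathcal D}\}$ is convex and compact. It contains $u_1$ by the maximum principle.

The resolvents of members of $\mathcal A$ are uniformly bounded on $\overline{\mathcal D}$, and tend to zero uniformly at $\infty$. So the functions $\sigma^2\|(w-A)^{-1}x\|^2$, for real unit $x$, are bounded and equicontinuous there. Choose a finite $\delta$-net $(A^{(i)},x^{(i)})$ for this family in the uniform norm. Let $J_i$ be the corresponding functionals.

**Step 2: A penalized program.** For $u\in\mathcal V$, write $U=u\circ\Phi$ and
$$\Gamma(u)=u(0)-\delta'\int_{\mathbb D}\frac{U(\zeta)}{(1-|\zeta|^2)^2}\,d^2\zeta.$$
The integral is finite for $u_1$, so we can choose $\delta'>0$ with $\Gamma(u_1)>R'$. By compactness and semicontinuity, $\Gamma$ has a maximizer $u^*\in\mathcal V$ subject to the constraints $J_i\le1-3\delta$. It satisfies $u^*(0)>R'$.

The zero function satisfies these finitely many constraints strictly. Hence there are multipliers $\lambda_i\ge0$ such that $u^*$ maximizes, over all of $\mathcal V$, the Lagrangian
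$$\Gamma(u)-\sum_i\lambda_iJ_i(u)=U(0)-\int_{\mathbb D}U\omega\,d^2\zeta,$$
where
$$\omega=\frac{\delta'}{(1-|\zeta|^2)^2}+\frac{2\sigma^2}{\pi}\sum_i\lambda_i\Big\|\frac{d}{d\zeta}\big(\Phi(\zeta)-A^{(i)}\big)^{-1}x^{(i)}\Big\|^2.$$
The vector functions here are holomorphic on all of $\mathbb D$, including at $\zeta_\infty$. Sums of logarithmically subharmonic functions are logarithmically subharmonic, and the first term makes the metric complete. The Hele-Shaw theorem therefore applies. The domain $\mathcal B$ is symmetric about the real axis because $\omega$ is.

**Step 3: The maximizer is a Green function.** For $u\in\mathcal V$, the function $f=U+\log|\zeta-\zeta_\infty|$ is bounded above near $\zeta_\infty$, so it extends subharmonically to $\mathbb D$. Apply (11) to $f$ and to $\log|\zeta-\zeta_\infty|$, and subtract:
$$U(0)-\int_{\mathbb D}U\omega=V(\zeta_\infty)-\int V\,d\nu_f-\int_{\mathbb D\setminus\mathcal B}U\omega\ \le\ V(\zeta_\infty).$$
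Equality is attained in $\mathcal V$, by $u=0$ if $\zeta_\infty\notin\mathcal B$ and by $u=g_{\Phi(\mathcal B)}$ otherwise. So equality holds for $u^*$. It follows that $f^*$ is harmonic in $\mathcal B$, and that $U^*=0$ almost everywhere outside $\mathcal B$.

By the sub-mean inequality, $U^*=0$ outside $\overline{\mathcal B}$. The exterior of a Jordan curve is non-thin at each point of the curve. Hence $U^*$ vanishes, and tends to zero, at every point of $\partial\mathcal B\setminus\{\zeta_\infty\}$.

If $\zeta_\infty\notin\overline{\mathcal B}$, the maximum principle gives $U^*=0$. If $\zeta_\infty\in\partial\mathcal B$, then $U^*$ is a multiple of the Poisson kernel at $\zeta_\infty$. That kernel grows like $|\zeta-\zeta_\infty|^{-1}$ along the normal, while $U^*$ grows at most logarithmically, so again $U^*=0$. Both cases contradict $u^*(0)>0$. Thus $\zeta_\infty\in\mathcal B$, and $u^*=g_\Omega$ with $\Omega=\Phi(\mathcal B)$.

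**Step 4: The symbol.** Put $\varrho=e^{u^*(0)}$. There is a unique conformal map $\psi_1:\{|\zeta|<\varrho\}\to\Omega$ with $\psi_1(0)=\infty$ and $\psi_1(1)=0$. It commutes with conjugation. It also extends injectively to a larger disk, since $\partial\Omega$ is an analytic Jordan curve.

The measure $\nu_{u^*}$ is the image under $\psi_1$ of normalized arc length on $|\zeta|=\varrho$. By (4) and the choice of the net, $\psi_1$ satisfies (8) with $q=1-2\delta$.

Write $\psi_1=(1-1/\zeta)\chi_1$, with $\chi_1$ holomorphic on the larger disk. Let $\chi$ be a Taylor polynomial of $\chi_1$. As its degree grows, $\psi-\psi_1\to0$ locally uniformly. For large degree, $\psi$ is injective on $|\zeta|\le\varrho$ by Hurwitz's theorem, maps this disk into $\mathcal D$, and satisfies (8) with $q=1-\delta$. ∎

### 5.5 Proof of Theorem 3

Put $\lambda=\min(R,1)/4$ and $n=\lfloor T/4\rfloor$. If $n\lambda<5$, the estimate $\hat\theta=0$ suffices. Otherwise take $\psi$ from Proposition 1 with $R'=2\lambda$, and use mini-batches of size two. The means in (8) increase with the radius. So Lemma 4 applies to the batched problem with radius $e^\lambda$, noise level $\sigma/\sqrt2$ and $q=1/2$.

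**A distortion estimate.** Let
$$E(\zeta)=\frac{e^{4\lambda}-1}{e^{4\lambda}-\zeta}.$$
This is the generating function of a geometric law with mean at most $1/(4\lambda)$. On circles of radius at most $e^{2\lambda}$, we have $|E|\le2$, and the mean of $|E|^2$ is at most $C\lambda$.

For $z\in K$, the function $f=\psi/(\psi-z)$ is holomorphic and injective on $|\zeta|<e^{2\lambda}$, with $f(1)=0$ and $f(0)=1$. Let $s(\zeta)$ be the pseudohyperbolic distance from $1$ in this disk. By Koebe's growth theorem, there is $c_f>0$ with
$$\frac{c_fs}{(1+s)^2}\le|f|\le\frac{c_fs}{(1-s)^2}.$$
At $\zeta=0$ we have $s=e^{-2\lambda}$, so $c_f\le C$. For $|\zeta|\le e^\lambda$,
$$1-s^2=\frac{(e^{4\lambda}-1)(e^{4\lambda}-|\zeta|^2)}{|e^{4\lambda}-\zeta|^2}\ge\frac{|E|^2}2.$$
Thus $|E^4f|\le C$ there. Since $\bar A$ is normal and $G=\bar A^{-1}(\psi G-I)$, we obtain
$$\|E^4\psi G\|\le C,\qquad\|E^4G\|\le C/\mu\qquad\text{on }|\zeta|\le e^\lambda.\tag{12}$$

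**The estimator.** Run (9) for $2n$ steps with $\alpha(\zeta)=E^4/(1-\zeta)$. Let $W(\zeta)=E^6\cdot\frac1n\sum_{j<n}\zeta^j$, and return
$$\hat\theta=\frac{\sum_{t\le2n}W_{2n-t}\,\alpha_t\theta_t}{\sum_{t\le2n}W_{2n-t}\,\alpha_t}.$$
The denominator is the probability that ten independent geometric variables and a uniform variable on $\{0,\dots,n-1\}$ sum to at most $2n$. By Markov's inequality, it is at least $1-10/(4\lambda n)\ge1/2$. It remains to bound $\sum_tW_{2n-t}x_t$.

**Transient error.** By (12) and Parseval's identity, $\sum_te^{2\lambda t}\|h_t\|^2\le CD^2/\lambda$. Cauchy's estimate at radius $e^{2\lambda}$ gives $W_{2n-t}\le C\lambda e^{-2\lambda(n-t)}$. Jensen's inequality and Lemma 4 then yield
$$\mathbb E\Big\|\sum_tW_{2n-t}x_t^{\rm b}\Big\|^2\le\sum_tW_{2n-t}\,\mathbb E\|x^{\rm b}_t\|^2\le Ce^{-2\lambda n}D^2.$$

**Statistical error.** We have $x^{\rm v}=G\xi^{\rm v}$, where $\xi_t^{\rm v}=\Xi_{t+1}x_t^{\rm v}+\alpha_t\varepsilon_{t+1}$ are martingale differences. By Lemma 4, $\mathbb E\|\xi^{\rm v}_t\|^2\le4v^2$.

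Cauchy's estimate and (12) give $\|(E^6G)_j\|\le C\lambda e^{-\lambda j}/\mu$, and these bounds sum to at most $C/\mu$. Young's convolution inequality gives $\sum_j\|(WG)_j\|^2\le C/(\mu^2n)$. Hence
$$\mathbb E\Big\|\sum_tW_{2n-t}x_t^{\rm v}\Big\|^2=\sum_s\mathbb E\|(WG)_{2n-s}\,\xi_s^{\rm v}\|^2\le\frac{Cv^2}{\mu^2n}.$$
Combining the two bounds proves the theorem. ∎

## 6 Discussion

For classes with a connected spectral set, the program (2) gives the exact rate at which linear SA can forget its initial error. Momentum with constant coefficients suffices to approach that rate.

Several questions remain. For disconnected spectral sets, Theorem 1 still holds, but we do not know whether it is sharp. Our construction gives no explicit bound on the memory $m$, although $m$ is independent of the dimension and the horizon. Finally, the lower bound concerns residual queries, unrestricted dimension and the worst noise allowed by Assumption 1. Access to transposes, a fixed dimension or structured noise can permit faster rates.

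## Appendix A: Proofs of auxiliary lemmas

### A.1 Proof of Lemma 1

Let $z\in K$ and $\epsilon>0$. Choose $A\in\mathcal A$ and a complex unit vector $y$ with $\|y^*(z-A)\|\le\epsilon$. Expanding $(w-A)^2$ about $z$ gives
$$1=y^*(w-A)^2(w-A)^{-2}y\le\big(|w-z|^2+C\epsilon(1+|w|)\big)\,\|(w-A)^{-2}y\|.$$
For $S=(\operatorname{Re}y,\operatorname{Im}y)$, we have $\|S\|_F=1$ and $\|(w-A)^{-2}y\|^2\le2\|(w-A)^{-2}S\|_F^2$. Feasibility and Fatou's lemma, as $\epsilon\to0$, give $\int u(w)|w-z|^{-4}d^2w<\infty$.

Every circle mean of $u$ about $z$ is at least $u(z)$, so $u(z)=0$. The maximum principle extends this to $\hat K$. The last claim holds because $\{u<\delta\}$ is open and $0\le(u-\delta)_+\le u$. ∎

### A.2 Proof of Lemma 2

Let $\beta=\sup_{\mathcal A}\|A\|$. Since $\|(w-A)^{-2}S\|_F\ge(|w|+\beta)^{-2}$, every $J_{A,S}$ dominates
$$J_0(u)=\frac{2\sigma^2}\pi\int u(w)(|w|+\beta)^{-4}d^2w.$$
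By the sub-mean inequality, $J_0(u)\le1$ bounds $u$ uniformly on $\overline{\mathbb D}$. Hence $R<\infty$, and the convex set
$$\mathcal C=\{u\in\mathcal U:\ J_0(u)\le1,\ u(0)\ge R_1\}$$
is compact. It suffices to find a pair with $J_{A,S}>1$ on $\mathcal C$. Any pair works if $\mathcal C$ is empty.

Each $u\in\mathcal C$ has $J_{A,S}(u)>1$ for some pair. The functional is linear in $SS^\top$, so mixing $SS^\top$ with a small multiple of the identity lets us take $S$ square and invertible. Truncating the weight in height and support gives a continuous linear functional $\tilde J\le J_{A,S}$ with $\tilde J(u)>1$.

By compactness, there are finitely many such functionals with $\max_i\tilde J_i>1$ on $\mathcal C$. The image of $\mathcal C$ under $(\tilde J_i)_i$ is compact, convex and disjoint from $\prod_i(-\infty,1]$. Separation gives a probability vector $(\lambda_i)$ with $\sum_i\lambda_i\tilde J_i>1$ on $\mathcal C$. Discard the zero weights, and take $A=\bigoplus_iA^{(i)}$ and $S=\bigoplus_i\sqrt{\lambda_i}\,S^{(i)}$. Then $J_{A,S}\ge\sum_i\lambda_i\tilde J_i$. ∎

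### A.3 Proof of Lemma 4

By Parseval's identity, (8) says that $\sigma^2\sum_j\varrho^{2j}\|G_jx\|^2\le q\|x\|^2$. The terms in (10) for $x_t^{\rm b}$ are orthogonal in $L^2$. So for every $n$,
$$\sum_{t\le n}\varrho^{2t}\,\mathbb E\|x^{\rm b}_t\|^2\le\sum_t\varrho^{2t}\|h_t\|^2+\frac q{\sigma^2}\sum_{s<n}\varrho^{2s}\,\mathbb E\|\Xi_{s+1}x^{\rm b}_s\|^2.$$
Applying Assumption 1 and rearranging gives the first bound.

By linearity, $x_t^{\rm v}=\sum_{s<t}\alpha_sx^{(s)}_t$, where $x^{(s)}$ solves the recursion for $x^{\rm b}$ with input $h_t=G_{t-s}\varepsilon_{s+1}\mathbf 1_{t>s}$. The vector $x_t^{(s)}$ is $\varepsilon_{s+1}$ multiplied by a matrix depending only on later samples. These vectors are therefore orthogonal for distinct $s$. Their laws depend only on $t-s$. Applying the first bound conditionally on $\varepsilon_1$ gives
$$\mathbb E\|x_t^{\rm v}\|^2\le\sum_j\mathbb E\|x_j^{(0)}\|^2\le\frac1{1-q}\sum_j\varrho^{2j}\,\mathbb E\|G_j\varepsilon_1\|^2\le\frac{q\,v^2}{(1-q)\sigma^2}.\qquad∎$$

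## Appendix B: Proof of Corollary 1

Put $\mu=1/\kappa$, $\vartheta_0=\pi-\varphi=\pi/(2a)$ and $Q=\int_\mu^1r^{a-3}dr$. All constants below depend only on $\varphi$, and $Q\gtrsim1$. We show that
$$1/R\asymp\kappa^a(1+\sigma^2Q).$$
The three cases correspond to $a<2$, $a=2$ and $a>2$.

**Upper bound on $R$.** Let $u$ be feasible and put $m(r)=\max_{|w|\le r}u$. For $\mu<r\le1$, consider the region $\mu<|w|<r$, $|\arg(-w)|<\vartheta_0$. The function $u$ vanishes on its straight sides, and $(-w)^a$ maps it to a half-annulus.

In the unit half-disk, the harmonic measure of the arc at a point of modulus $s$ is at most $\frac4\pi\arctan s$. Using this for the outer arc, and after inversion for the inner arc, we get
$$u(w)\le\frac4\pi\Big(m(r)\frac{|w|^a}{r^a}+m(\mu)\frac{\mu^a}{|w|^a}\Big).$$
If $r>4^{1/a}\mu$, apply this on the circle $|w|=4^{1/a}\mu$, the rest of which lies in $K$. The maximum principle gives $m(\mu)\le\frac{16}\pi(\mu/r)^am(r)+\frac1\pi m(\mu)$. Hence
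$$u(0)\le m(\mu)\le8(\mu/r)^am(r).\tag{13}$$
This bound is trivial for $\mu\le r\le4^{1/a}\mu$.

Since $u$ vanishes on $[1/2,1]$, it is at most the Green function of the complement of that segment. So $m(1)\lesssim1$, and $u(0)\kappa^a\lesssim1$. Next, the sub-mean inequality gives
$$m(r)\lesssim r^2\int_{r/2<|w|<2r}\frac{u(w)}{|w-\mu|^4}\,d^2w.$$
Combine this with (13), and integrate over $r\in[\mu,1]$ against $r^{-3}dr$. The constraint (3) at $z=\mu$ gives $u(0)\kappa^aQ\lesssim\sigma^{-2}$.

**Lower bound on $R$.** Let $\Pi$ be the probability measure $\frac12\delta_\mu+\frac1{2Q}r^{a-3}\mathbf 1_{[\mu,1]}\,dr$. For $s\notin(-\infty,0]$, define
$$F(s)=\int\frac{\sqrt s}{\sqrt s+\sqrt r}\,d\Pi(r),\qquad\Theta(s)=a\arg s+\operatorname{Im}F(s).$$
We have $|F|\le1$ and $\operatorname{Re}F\ge0$. The imaginary part of the integrand is $\sqrt r\,\operatorname{Im}\sqrt s/|\sqrt s+\sqrt r|^2$, which has the sign of $\arg s$. If $r\in[\mu,1]$, $r/2\le|s|\le2r$ and $|\arg s|\ge\vartheta_0/2$, it follows that
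$$|\Theta(s)|\ge a|\arg s|+c\big((\mu/r)^{1/2}+r^{a-2}/Q\big).\tag{14}$$
The two terms come from the atom of $\Pi$ and from its density on $[r/2,2r]\cap[\mu,1]$.

Let $\delta>0$ be a small constant, and put $s=\delta\mu-w$. Define $u_0(w)=\operatorname{Re}(s^ae^{F(s)})$ where $|\Theta(s)|<\pi/2$, and $u_0(w)=0$ elsewhere. This function is continuous, nonnegative and harmonic where it is positive, so it is subharmonic. It satisfies
$$u_0(0)\ge(\delta\mu)^a,\qquad u_0(w)\le e\,|s|^a\,(\pi/2-|\Theta(s)|)_+.$$

Fix $z\in K$ with $|z|=r$. If $|w-z|\le\delta r$, then $|\arg s|\ge\vartheta_0-2(\delta\mu+|w-z|)/r$. For small $\delta$, inequality (14) gives
$$\frac\pi2-|\Theta(s)|\le\frac{2a|w-z|}{r}-\frac{c\,r^{a-2}}Q.$$
On this disk, $u_0(w)\lesssim r^{a-1}|w-z|$, and $u_0(w)=0$ unless $|w-z|\gtrsim r^{a-1}/Q$. The disk therefore contributes $O(Q)$ to $\int u_0|w-z|^{-4}d^2w$. On the rest of $\{|w|\le3\}$ we have $u_0(w)\lesssim|w-z|^a$, which contributes at most $C\int_{\delta\mu}^4t^{a-3}dt\lesssim Q$.

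Finally, choose a constant $C_1$ with $C_1\log(3/2)>\max_{|w|=3}u_0$. Define $u_1=\max\{u_0,C_1\log(|w|/2)\}$ for $|w|<3$, and $u_1=C_1\log(|w|/2)$ otherwise. Then $u_1/C_1\in\mathcal U$, and $\int u_1|w-z|^{-4}d^2w\lesssim Q$ for all $z\in K$. By (3), a constant multiple of $u_1/(1+\sigma^2Q)$ is feasible. Thus $R\gtrsim\kappa^{-a}/(1+\sigma^2Q)$. ∎

## Appendix C: Proof of Corollary 2

When $v=0$, one step of plain linear SA multiplies the mean-squared error by at most
$$(1-\eta\mu)^2+\eta^2\sigma^2=\frac{\sigma^2}{\sigma^2+\mu^2}.$$
By Theorem 1, it remains to show that $R\le\frac12\log(1+\mu^2/\sigma^2)$.

By Lemma 1, it is enough to consider a feasible $u$ that vanishes near $\mu$. Since $u$ has logarithmic growth, its Riesz representation is
$$u(z)=\int\log\Big|\frac{w-z}{w-\mu}\Big|\,d\nu_u(w).$$
Put $X=\mu/(w-\mu)$. Make $\nu_u$ a probability measure by adding mass at $w=\infty$, where $X=0$. Differentiating the representation at $z=\mu$ gives $\mathbb EX=0$, and (4) gives $\mathbb E|X|^2\le\mu^2/\sigma^2$. By Jensen's inequality,
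$$u(0)=\mathbb E\log|1+X|\le\tfrac12\log\mathbb E|1+X|^2\le\tfrac12\log(1+\mu^2/\sigma^2).\qquad∎$$
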